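# LARGE DIMENSIONAL LIMITS OF ROTATION-INVARIANT TRANSFER LEARNING: A HIERARCHY OF THRESHOLDS FOR CENTERED GAUSSIAN CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines how much source data can help to separate two centered Gaussian classes in large dimension $p$. The benchmark is the best rotation-invariant classifier, which covers radial and inner-product kernel methods. The finitely many covariances have spectra bounded above and below and converging mixed traces; they need not commute.

Suppose that the shortest product of source covariances correlated with the difference of the target covariances has length $d\ge2$, that the source classes have comparable sizes, and that the number of target samples is fixed. We prove that the sources are useless below $p^{1-1/d}$ samples and give the exact error at this scale. Above it, one target sample per class yields a vanishing error. Kernel machines with a polynomial kernel of bounded degree, label-optimized LS-SVM included, gain nothing from $o(p)$ such samples.

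For sample sizes proportional to $p$ and target covariances $O(p^{-1/2})$ apart, we obtain the exact optimal error when the sample ratio or the anisotropy is small enough. An LS-SVM whose kernel is built from the data approaches it. Without a smallness condition, limiting traces and sample ratios do not determine the optimal error.

***Index Terms***— Transfer learning, information-theoretic limits, kernel methods, random matrix theory, few-shot classification.

## 1. INTRODUCTION

Transfer learning uses abundant source samples to compensate for scarce target samples. In radar imaging the classes often share their mean, so that everything to be transferred lies in the covariances. For this setting, Doz, Ren, Ovarlez and Couillet [1], building on [2], derived the asymptotic law of a kernel least-squares support vector machine (LS-SVM) and optimized its training labels. They concluded that the quality of a source matters more than its size. Their analysis concerns one algorithm. It leaves open what the quality of a source is, how much quantity can replace it, and whether optimized labels extract all that the sources contain.

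For classes separated by their means, there is a clear picture. Label optimization [3, 4] leads to a linear method that matches the Bayes risk obtained by the cavity method in [5]. Recent work on transfer for discriminant analysis and clustering [6, 7] also concerns means. Classes separated by their covariances have been studied for a single task, through kernel spectra [8] or under sparsity [9]. To our knowledge, the optimal transfer error for general covariances was not known.

The present article shows that the picture for means does not carry over. Sources act through the *products* of their covariances. The contributions are the following: (i) we identify a hierarchy of thresholds $p^{1-1/d}$ for few-shot transfer and compute the optimal rotation-invariant error at each of them; (ii) we prove that, with $o(p)$ samples, polynomial kernel machines miss every level $d\ge2$; (iii) we compute the optimal error in the proportional regime under a smallness condition, approach it with a modified LS-SVM, and show that the condition cannot be dropped.

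Several ingredients come from earlier work. Sums over paths in a Gram matrix were used by Kong and Valiant to estimate spectra and explained variance [10, 11], and exponents of the form $1-1/d$ already occur in [11]. Optimal equivariant estimation from one observed matrix goes back to [12]; see [13] for polynomial estimators and [14] for free conditional expectations. Solving Schwinger–Dyson equations on the orthogonal group by contraction is the small-coupling method of [15]. Using concentration under the joint law rather than under the posterior is in the spirit of the Nishimori identities [16]. The new technical result is Proposition 2. It expands conditional expectations given a multi-class Gram matrix to precision $1/p$, for covariances that may be far from the identity. This precision gives lower bounds against all invariant classifiers.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ the Frobenius norm. For a random $M$, $\|M\|_q=(\mathbb E\|M\|^q)^{1/q}$. For a $p\times p$ matrix, $\langle A\rangle=p^{-1}\operatorname{tr}A$, with limit $\langle A\rangle_\infty$. The standard Gaussian tail function is $Q$.

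## 2. MODEL AND ASSUMPTIONS

### 2.1. Model

We observe independent labeled samples $x_1,\dots,x_n\in\mathbb R^p$ from $k$ classes. Class $a$ has $n_a$ samples of law $\mathcal N(0,C_a)$. Two classes $T_0,T_1$ are the targets, and the others form the set $\mathcal S$ of sources. A new point $x$, drawn from $T_0$ or $T_1$ with equal probabilities, must be classified. We set $\Delta=C_{T_1}-C_{T_0}$.

A *path* is a sequence of classes $\mathbf a=(a_1,\dots,a_j)$, of length $|\mathbf a|=j$. We write $C_{\mathbf a}=C_{a_1}\cdots C_{a_j}$.

### 2.2. Problem statement

Let $P_e^*$ be the smallest error probability of a rule that sees $x,x_1,\dots,x_n$ only through their inner products. The rule knows the training labels and may depend arbitrarily on the matrices $C_a$. Equivalently (Appendix A.3), $P_e^*$ is the minimax error over *all* classifiers when the covariances are $UC_aU^{\mathsf T}$ and only the orthogonal matrix $U$ is unknown.

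We compare $P_e^*$ with two kinds of methods. A *kernel machine* decides from the sign of
$$g(x)=b+\sum_{i=1}^n\alpha_i\,f(\|x-x_i\|^2/p).\tag{1}$$
The LS-SVM of [1] has this form for every choice of labels and penalty. Its experiments use polynomial kernels $f$.

The *path LS-SVM* puts the sources into the kernel instead. Set aside $n_0$ samples of each target class, and let $X\in\mathbb R^{p\times n'}$ contain all other samples. Let $\Pi_a$ be the diagonal projection on the indices of class $a$, let $\hat t_a$ be the average squared norm in that class, and put $\hat Y=(X^{\mathsf T}X-\sum_a\hat t_a\Pi_a)/\sqrt{n'p}$. Define
$$\hat h_\emptyset(x)=\frac{\|x\|^2}{\sqrt p},\qquad \hat h_{\mathbf a}(x)=\frac{x^{\mathsf T}X\,\Pi_{a_1}\hat Y\Pi_{a_2}\cdots\hat Y\Pi_{a_j}X^{\mathsf T}x}{p\sqrt{n'}},\tag{2}$$
and $\hat h=(\hat h_{\mathbf a})_{|\mathbf a|\le L}$ for a depth $L$. Give the samples set aside the labels $y_i=-1$ for $T_0$ and $y_i=1$ for $T_1$, and minimize over them
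$$\|w\|^2+\frac{\gamma}{2n_0}\sum_i\big(y_i-w^{\mathsf T}\hat h(x_i)-b\big)^2 .$$
The decision is the sign of $w^{\mathsf T}\hat h(x)+b$. This rule is rotation invariant and does not use the $C_a$. For fixed $L$, evaluating $\hat h(x)$ costs $O(np)$ operations.

### 2.3. Assumptions and non-trivial regimes

The following holds throughout, as $n,p\to\infty$.

**Assumption 1.** The numbers $k$ and $\kappa\ge1$ are fixed, $\kappa^{-1}I\preceq C_a\preceq\kappa I$, and $n\le\kappa p$. Every $\langle C_{\mathbf a}\rangle$ converges.

Convergence can always be arranged along a subsequence. We put $\sigma_{ab}=\langle C_aC_b\rangle_\infty>0$ and consider two regimes.

**Assumption 2 (Few-shot regime).** The sizes $n_{T_0},n_{T_1}$ are fixed, $n_a/n\to\pi_a>0$ for $a\in\mathcal S$, and $\operatorname{tr}\Delta/\sqrt p\to\mu\in\mathbb R$. For an integer $d\ge2$,
$$\operatorname{tr}(\Delta C_{\mathbf a})=O(\sqrt p)\qquad\text{for all }\mathbf a\in\mathcal S^j,\ 1\le j<d .$$

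The sources have *order* $d$ if, in addition, $\langle\Delta C_{\mathbf a}\rangle_\infty\ne0$ for some $\mathbf a\in\mathcal S^d$. Under Assumption 2, $\sigma_{T_0a}=\sigma_{T_1a}$ for $a\in\mathcal S$, and we denote this value by $\sigma_{Ta}$.

With $n$ proportional to $p$, sources of any finite order give a vanishing error (Theorem 1). The non-trivial problem then has closer targets.

**Assumption 3 (Proportional regime).** We have $n_a/p\to c_a\ge0$ with $\sum_ac_a>0$. The matrix $\bar\Delta=\sqrt p\,\Delta$ has norm at most $\kappa$, and $\langle\bar\Delta\rangle$ and every $\langle\bar\Delta C_{\mathbf a}\rangle$ converge.

## 3. ASYMPTOTIC RESULTS

The likelihood of the Gram matrix is an integral over the orthogonal group that involves all the covariances. We avoid evaluating it, in two steps: (i) we move the covariance of $x$ from $C_{T_0}$ to $C_{T_1}$ and write the derivative of the log-likelihood as a conditional expectation; (ii) we expand this conditional expectation in the features (2). The proofs are in the Appendix.

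### 3.1. Quality against quantity

Let $\mathcal T$ index the target training samples, and let $a(i)$ be the class of $x_i$. For $J\ge0$, let $\mathcal P(J)$ be the Bayes error for deciding between the equally likely values $t=0$ and $t=1$ from the independent observations
$$\xi_0\sim\mathcal N(t\mu,\,2\sigma_{T_tT_t}),\qquad \xi_i\sim\mathcal N(0,\,\sigma_{T_t\,a(i)})\ \ (i\in\mathcal T),\qquad \zeta\sim\mathcal N(t\sqrt J,\,1).\tag{3}$$
The function $\mathcal P$ is continuous and decreases from $\mathcal P(0)>0$ to $0$. For $\mathbf a\in\mathcal S^j$, set $\pi_{\mathbf a}=\pi_{a_1}\cdots\pi_{a_j}$ and $\sigma_{\mathbf a}=\sigma_{Ta_1}\sigma_{a_1a_2}\cdots\sigma_{a_{j-1}a_j}\sigma_{Ta_j}$. Finally, let
$$J_d=\frac12\sum_{\mathbf a\in\mathcal S^d}\frac{\pi_{\mathbf a}}{\sigma_{\mathbf a}}\,\langle\Delta C_{\mathbf a}\rangle_\infty^2 .\tag{4}$$

**Theorem 1 (Hierarchy of Thresholds).** *Let Assumptions 1 and 2 hold, and let $n/p^{1-1/d}\to\nu\in[0,\infty]$.*

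*(i) If $\nu<\infty$, then $P_e^*\to\mathcal P(\nu^dJ_d)$. Without any source data, $P_e^*\to\mathcal P(0)$.*

*(ii) If $\nu=\infty$, the sources have order $d$, and $n_{T_0},n_{T_1}\ge1$, then $P_e^*\to0$. The error of the path LS-SVM with $n_0=1$, any fixed $L\ge d$ and any $\gamma>0$ also tends to $0$.*

The quality of a family of sources is thus measured first by the integer $d$, which fixes the exponent of the required sample size, and then by $J_d$. Kernel machines do not see these thresholds.

**Theorem 2 (Failure of Kernel Machines).** *Let Assumptions 1 and 2 hold, with $n=o(p)$. In (1), let $f$ be a polynomial of bounded degree, and let $f$, $\alpha$ and $b$ depend arbitrarily on the training data and on the covariances. Then the error is at least $\mathcal P(0)-o(1)$.*

For sources of order $d$ and $p^{1-1/d}\ll n\ll p$, no choice of labels therefore lets such a machine beat the target-only limit, although the optimal error vanishes.

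### 3.2. The proportional regime

Let $S_a=p^{-1}\sum_{a(i)=a}x_ix_i^{\mathsf T}$. For a symmetric real noncommutative polynomial $F$ in the $S_a$, define
$$\mathsf b(F)=\lim\mathbb E\langle\bar\Delta F\rangle,\qquad \mathsf v(F)=2\lim\mathbb E\langle(C_{T_0}F)^2\rangle,\qquad J=\sup_F\frac{\mathsf b(F)^2}{\mathsf v(F)},\tag{5}$$
with $0/0=0$. By Wick's formula, these limits exist and are polynomials in the $c_a$ and the limiting traces. The Cauchy–Schwarz inequality gives $J<\infty$. Let $\delta\in(0,\kappa]$ be a constant with $\lambda_{\max}(C_a)-\lambda_{\min}(C_a)\le\delta$ for all $a$.

**Theorem 3 (Exact Optimal Error).** *There is $\varepsilon=\varepsilon(k,\kappa)>0$ such that, under Assumptions 1 and 3 and the condition $\delta^2n/p\le\varepsilon$,*
$$P_e^*\to Q(\sqrt J/2).$$
*If $n_0\to\infty$ samples of each target class can be set aside, with $n_0=o(p)$, then the error of the path LS-SVM has the same limit as $p\to\infty$, then $\gamma\to\infty$, then $L\to\infty$.*

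The condition allows arbitrary anisotropy at small sample ratios, and any fixed sample ratio at small anisotropy. Some restriction is unavoidable for any formula written in terms of limiting traces.

**Proposition 1 (No General Trace Formula).** *There are two sequences of problems satisfying Assumptions 1 and 3, with four source classes and no target training samples, that have the same ratios $c_a$ and the same limiting normalized traces for all products of the $C_a$ and $\bar\Delta$. One has $\limsup P_e^*\le0.37$ and the other has $P_e^*=1/2$.*

## 4. APPLICATION TO TOY MODELS

### 4.1. Transfer across correlation lags

Let $R$ be the cyclic shift on $\mathbb R^p$, and let $0<\rho<1/2$ and $d\ge2$. Take two sources of equal size with covariances $I\pm\rho(R+R^{-1})$, and targets with covariances $I\mp\rho(R^d+R^{-d})$. The sources are correlated at lag one only, and the targets at lag $d$ only.

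For $p>2d$, $\langle\Delta C_{\mathbf a}\rangle$ vanishes on source paths shorter than $d$ and equals $\pm4\rho^{d+1}$ at length $d$. Also $\sigma_{Ta}=1$ and $\sigma_{ab}=1\pm2\rho^2$. Hence
$$J_d=\frac{8\rho^{2d+2}}{(1-4\rho^4)^{d-1}},$$
and every level of the hierarchy occurs. A method that is told the data are stationary is not rotation invariant, and the lower bounds do not apply to it.

### 4.2. Two useless sources make a useful pair

Let $A$ and $A'$ be diagonal sign matrices in which the four sign patterns are equally frequent, and let $0<\rho<1$. Take sources $I+\rho A$ and $I+\rho A'$ of equal size, and targets $I\mp\rho AA'$.

Either source alone satisfies Assumption 2 for every $d$. It is therefore useless whenever $n\le p^\beta$ for a fixed $\beta<1$. Together, the sources have order $2$ with $J_2=\rho^6$, so $n\gg\sqrt p$ samples give a vanishing one-shot error. Sources cannot in general be ranked one at a time by their similarity to the target.

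## 5. CONCLUDING REMARKS

For centered Gaussian classes, the value of source data is governed by mixed traces of all lengths. It can be decisive when every pairwise similarity $\langle\Delta C_a\rangle$ vanishes. In that case optimized labels do not recover it with a polynomial kernel and $o(p)$ samples, whereas an LS-SVM that uses the sources to build its kernel does.

The results are asymptotic and assume Gaussian data. The constant $\varepsilon$ has not been optimized, and the exact range of validity of (5) remains open.

## APPENDIX: PROOFS

### A.1. Notation and moment bounds

Give $x$ the index $0$ and a class of its own, with covariance $\Sigma_t=C_{T_0}+t\Delta$ for $t\in[0,1]$. Expectation is denoted by $\mathbb E_t$ or $\mathbb E$. All estimates are uniform in $t$. Constants $K$ may change from line to line and depend on $k$, $\kappa$ and fixed moment orders.

Put $Z=[x,x_1,\dots,x_n]$, $N=n+1$, $c=N/p$ and $\mathcal G=\sigma(Z^{\mathsf T}Z)$. The projections $\Pi_a$ now act on $\mathbb R^N$. For deterministic $A\in\mathbb R^{p\times p}$, set
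$$G_A=\frac1pZ^{\mathsf T}AZ,\qquad D_A=\mathbb EG_A=\sum_a\langle AC_a\rangle\Pi_a,\qquad Y_A=\frac{G_A-D_A}{\sqrt c},\qquad Y=Y_I.$$
A *word* of length $|w|=m\ge0$ is a product $w=\Pi_{a_0}Y_{A_1}\Pi_{a_1}\cdots Y_{A_m}\Pi_{a_m}$ with all $\|A_j\|\le1$. It is *observed* if all $A_j=I$. Observed words are $\mathcal G$-measurable.

**Lemma 1.** *For fixed $q\ge2$ and every word of length $m\le N$,*
$$\|w\|_q\le K^m,\qquad\|\operatorname{tr}w-\mathbb E\operatorname{tr}w\|_q\le K^m,\qquad\|w_{ij}-\mathbb Ew_{ij}\|_q\le K^m/\sqrt N .$$

*Proof.* For unit vectors $y,y'$ and $\|A\|\le1$, $(Zy)^{\mathsf T}AZy'$ is a quadratic form in standard Gaussians whose matrix has norm at most $\kappa$ and rank at most $p$. The Hanson–Wright inequality and a net argument [17] give $\mathbb P(\|Y_A\|>Ks)\le e^{-Ns}$ for $s\ge1$. Thus $\|Y_A\|_r\le K(1+r/N)$ for all $r\ge1$, and the same bound holds for $\|Z\|^2/p=\|G_I\|$. Hölder's inequality gives the first claim.

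For deterministic $M$, the gradient of $\operatorname{tr}(Mw)$ in the underlying Gaussians has norm at most
$$K\|M\|_F\,\frac{\|Z\|}{\sqrt{Np}}\sum_j\prod_{i\ne j}\|Y_{A_i}\|.$$
Apply the Gaussian Poincaré inequality $\|\psi-\mathbb E\psi\|_q\le K\|\nabla\psi\|_q$ with $M=I$ and with $M=e_je_i^{\mathsf T}$. ∎

### A.2. Conditional expectations given the Gram matrix

**Proposition 2.** *Let $\eta=\delta\sqrt c$ be smaller than a suitable constant depending on $k,\kappa$. Let $N\ge p^{1/3}$, with $p$ large. For $\|A\|\le1$, there are deterministic coefficients $\theta_u$, indexed by observed words of length at most $\log_2p+2$, such that*
$$\Big\|\mathbb E[Y_A\mid\mathcal G]-\sum_u\theta_uu\Big\|_2\le\frac Kp,\qquad\sum_{|u|=l}|\theta_u|\le K(K\eta)^{l-1}\quad(l\ge1).\tag{6}$$

*Proof.* **Step 1: an exact identity.** Consider a word $v=\Pi_aY_Aw$, where $w$ begins with $\Pi_b$. Set
$$\beta=\frac{\langle C_aAC_b\rangle}{\langle C_aC_b\rangle},\qquad B=\frac{C_a(A-\beta I)}{\langle C_a\rangle},\qquad H_e=C_e^{-1}-\|C_e\|^{-1}I .$$
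Then $|\beta|,\|B\|\le K$, $\langle BC_b\rangle=0$ and $\|H_e\|\le K\delta$ for every class $e$. We claim that $v$ has the same conditional expectation as
$$\Pi_a\Big[\beta Yw-\sqrt c\sum_e\big(Y\Pi_eY_{H_eB}-Y_{H_e}\Pi_eY_B\big)w-\frac1pY_{B^{\mathsf T}-B}\,w-\frac1N\sum_{w=w'Y_{A'}w''}\Gamma w''\Big].\tag{7}$$
The last sum runs over the factors $Y_{A'}$ of $w$, and
$$\Gamma=G_{A'^{\mathsf T}}w'^{\mathsf T}G_{B^{\mathsf T}}-G_Iw'^{\mathsf T}G_{B^{\mathsf T}A'}+\operatorname{tr}(G_Bw')\,G_{A'}-\operatorname{tr}(G_{A'B}w')\,G_I .$$

To prove this, let $E_{rs}=e_re_s^{\mathsf T}-e_se_r^{\mathsf T}$ in $\mathbb R^{p\times p}$, and let $\partial_{rs}$ be the derivative along the flow $Z\mapsto e^{\vartheta E_{rs}}Z$. This flow preserves Lebesgue measure and $Z^{\mathsf T}Z$. If $\varrho$ is the density of $Z$ and $\psi$ is a polynomial, it follows that
$$\mathbb E[\partial_{rs}\psi+\psi\,\partial_{rs}\log\varrho\mid\mathcal G]=0 .$$
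Here $\partial_{rs}\log\varrho$ is the $(r,s)$ entry of $\sum_e(Z\Pi_eZ^{\mathsf T}C_e^{-1}-C_e^{-1}Z\Pi_eZ^{\mathsf T})$. Take $\psi=p^{-2}Z^{\mathsf T}e_re_s^{\mathsf T}BZw$ and sum over $r,s$, using
$$\sum_{r,s}E_{rs}^{\mathsf T}e_re_s^{\mathsf T}=(p-1)I,\qquad\sum_{r,s}e_re_s^{\mathsf T}ME_{rs}=M^{\mathsf T}-(\operatorname{tr}M)I .$$

Since $\partial_{rs}Y_{A'}=(p\sqrt c)^{-1}Z^{\mathsf T}(A'E_{rs}-E_{rs}A')Z$, differentiating $w$ contributes $(p\sqrt c)^{-1}\sum\Gamma w''$. The remaining terms add up to
$$\Big[G_B-\langle B\rangle G_I+\sum_e\big(G_I\Pi_eG_{C_e^{-1}B}-G_{C_e^{-1}}\Pi_eG_B\big)\Big]w+\frac{\sqrt c}pY_{B^{\mathsf T}-B}\,w .$$
Substitute $G=D+\sqrt c\,Y$ in the bracket and take its $(a,b)$ block. The constant terms cancel. The terms of order $\sqrt c$ are
$$Y_B-\langle B\rangle Y+\langle C_a\rangle Y_{C_a^{-1}B}+\langle B\rangle Y-Y_B-\langle BC_b\rangle Y_{C_b^{-1}}=Y_A-\beta Y .$$
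The term of order $c$ is $\sum_e(Y\Pi_eY_{C_e^{-1}B}-Y_{C_e^{-1}}\Pi_eY_B)$, which is unchanged when $C_e^{-1}$ is replaced by $H_e$. Dividing by $\sqrt c$ gives (7).

**Step 2: a rewriting rule.** A *term of type $(l,m)$* is a deterministic multiple of a product $uv$, where $u$ is an observed word of length $l$ and $v$ is any word of length $m$. If $m\ge1$, replace $v$ by (7). This preserves the conditional expectation, because $u$ is $\mathcal G$-measurable. Then replace the two traces in each $\Gamma$ by their expectations, and expand every $G$ as $D+\sqrt c\,Y$.

By Lemma 1, there is a constant $K_1$ such that a term with coefficient one produces the following.

| Origin in (7) | Type | Bound on the sum of absolute coefficients |
|---|---|---|
| $\beta Yw$, with $Y$ moved into $u$ | $(l+1,m-1)$ | $K_1$ |
| the sum over $e$ | $(l,m+1)$ | $K_1\eta$ |
| the $1/p$ term and the first two terms of all $\Gamma$ | $(l,m')$, $m'\le m$ | $K_1m/N$ |
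| the trace terms with $w'$ of length $j$ | $(l,m')$, $m'\le m-1-j$ | $K_1^{j+1}$ |

The only error comes from replacing the traces. By Lemma 1 and Hölder's inequality, its $L^2$ norm is at most $K^{l+m}/N$. It is zero when $m=1$. When $m=2$, $w'$ is deterministic, so the bound improves to $K^{l+2}\sqrt c/N$.

**Step 3: contraction.** Let $R_2=1/(8K_1\eta)$ and $R_1=R_2/(8K_1)$. For small $\eta$, both exceed $9K_1$ and the constants $K$ above. Give a term of type $(l,m)$ and coefficient $\theta$ the weight $|\theta|R_1^lR_2^m$. Rewriting multiplies the weight by at most
$$\frac{K_1R_1}{R_2}+K_1\eta R_2+\frac{K_1m}N+\sum_{j\ge0}\Big(\frac{K_1}{R_2}\Big)^{j+1}\le\frac12,$$
provided that $m\le N/(8K_1)$.

Start from $Y_A=\sum_{a,b}\Pi_aY_A\Pi_b$, whose weight is $W=(k+1)^2R_2$. In each of $\lceil\log_2p\rceil$ rounds, rewrite all terms with $m\ge1$. Since $l+m$ grows by at most one per round, the proviso holds for large $p$. Three estimates finish the proof.

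- The terms with $m=0$ are multiples of observed words and have total weight at most $W$. They define the $\theta_u$, and $\sum_{|u|=l}|\theta_u|\le WR_1^{-l}\le K(K\eta)^{l-1}$.
- The terms left with $m\ge1$ have total weight at most $W/p$. Their $L^2$ norm per unit weight is at most $K/R_2$, so they contribute at most $K/p$.
- All the terms ever rewritten have total weight at most $2W$. The accumulated error is therefore at most
$$\frac{KW}N\Big(\frac{\sqrt c}{R_2^2}+\frac1{R_2^3}\Big)\le\frac{K(\sqrt c\,\eta+\eta^2)}N\le\frac Kp .\qquad∎$$

### A.3. The score and the path features

Let $\varrho_t$ be the density of $Z$, and let $\bar\varrho_t(Z)=\int\varrho_t(UZ)\,dU$ be its Haar average. Rotation-invariant statistics are exactly the functions of $Z^{\mathsf T}Z$, and they have the same law under $\varrho_t$ and $\bar\varrho_t$. The Bayes rule between $\bar\varrho_0$ and $\bar\varrho_1$ is invariant. Its risk does not depend on the rotation, so it is also minimax. Thus both definitions of $P_e^*$ give $\frac12\int\min(\bar\varrho_0,\bar\varrho_1)$.

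The score $s_t=\partial_t\log\bar\varrho_t$ satisfies
$$s_t=\mathbb E_t[\partial_t\log\varrho_t\mid\mathcal G]=\tfrac12\sqrt{Np}\;\mathbb E_t\big[(Y_{A_t})_{00}\mid\mathcal G\big],\qquad A_t=\Sigma_t^{-1}\Delta\Sigma_t^{-1}.$$
For every invariant polynomial statistic $\psi$ that does not depend on $t$,
$$\mathbb E_t[s_t\psi]=\tfrac{d}{dt}\mathbb E_t\psi.\tag{8}$$

**Lemma 2.** *Let $\tilde s_t$ be invariant statistics, continuous in $t$, and let $\ell_t=\int_0^t\tilde s_r\,dr$. For every $\tau>0$, the rule that chooses $T_1$ when $\ell_1>0$ has error at most*
$$P_e^*+e^\tau\int_0^1\mathbb E_t|s_t-\tilde s_t|\,dt+(\mathbb P_0+\mathbb P_1)\big(\min_t\ell_t<-\tau\big).$$

*Proof.* The excess error is half the integral of $|\bar\varrho_1-\bar\varrho_0|$ over the set where the rule and the Bayes rule disagree. On that set $\ell_1(\bar\varrho_1-\bar\varrho_0)\le0$, and therefore
$$|\bar\varrho_1-\bar\varrho_0|\le|e^{-\ell_1}\bar\varrho_1-\bar\varrho_0|\le\int_0^1e^{-\ell_t}\bar\varrho_t\,|s_t-\tilde s_t|\,dt .$$
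Use this bound where $\min_t\ell_t\ge-\tau$, and the bound $\bar\varrho_0+\bar\varrho_1$ elsewhere. ∎

Now apply Proposition 2 to $A_t/\|A_t\|$, center both sides, and bound the long words by the third estimate of Lemma 1. For $\eta$ small enough that $K\eta\le1/2$, and for every $L$,
$$\Big\|s_t-\|\Delta\|\sqrt{Np}\sum_{1\le|u|\le L+1}\theta_u(u_{00}-\mathbb E_tu_{00})\Big\|_2\le K\|\Delta\|\big(\sqrt c+\sqrt p\,(K\eta)^{L+1}\big).\tag{9}$$
Here the $\theta_u$ obey the coefficient bound in (6), and $K$ does not depend on $L$.

For a path $\mathbf a$ of training classes, define
$$M_{\mathbf a}=\Pi_{a_1}Y\cdots Y\Pi_{a_j},\qquad F_{\mathbf a}=\frac{ZM_{\mathbf a}Z^{\mathsf T}}{p\sqrt N},\qquad F_\emptyset=\frac I{\sqrt p},\qquad h_{\mathbf a}=x^{\mathsf T}F_{\mathbf a}x .$$
The $F_{\mathbf a}$ depend only on the training data, and
$$\sqrt N\,Y_{00}=h_\emptyset-\mathbb E_th_\emptyset,\qquad\sqrt N\,(YM_{\mathbf a}Y)_{00}=h_{\mathbf a}.\tag{10}$$
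Put also $\xi_0=h_\emptyset-\mathbb E_0h_\emptyset$, and $\xi_i=x^{\mathsf T}x_i/\sqrt p$ for $i\ge1$. We use two facts about these statistics.

**(F1) Gaussian approximation.** Given the training data, $h_{\mathbf a}$ has mean $\operatorname{tr}(F_{\mathbf a}\Sigma_t)$ and covariance $\operatorname{tr}(F_{\mathbf a}\Sigma_t(F_{\mathbf b}+F_{\mathbf b}^{\mathsf T})\Sigma_t)$ with $h_{\mathbf b}$. For nonempty paths,
$$\operatorname{tr}(F_{\mathbf a}A)=N^{-1/2}\operatorname{tr}(M_{\mathbf a}G_A),\qquad\operatorname{tr}(F_{\mathbf a}AF_{\mathbf b}A)=N^{-1}\operatorname{tr}(M_{\mathbf a}G_AM_{\mathbf b}G_A).\tag{11}$$
By Lemma 1, these conditional means and covariances are within $o(1)$ of their expectations. Moreover $\|F_{\mathbf a}\|_F=O(1)$ and $\|F_{\mathbf a}\|=O(N^{-1/2})$, all in every $L^q$.

For a standard Gaussian $\omega$ and a symmetric $F$, the cumulant of order $r\ge3$ of $\omega^{\mathsf T}F\omega+y^{\mathsf T}\omega$ is a combination of $\operatorname{tr}F^r$ and $y^{\mathsf T}F^{r-2}y$. Both vanish in the limit here. Hence any finite family of centered $h_{\mathbf a}$ and $\xi_i$ has bounded moments of all orders. It converges to a Gaussian vector, also conditionally on the training data, whenever its conditional covariance converges in probability to a constant.

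**(F2) Empirical centering.** Apply these definitions to the training set $X$ of Section 2.2. Since $\hat t_a-\operatorname{tr}C_a=O_P(\sqrt p)$, the matrix $\hat Y$ equals $1+o(1)$ times the training block of $Y$, plus $\sum_ao_P(1)\Pi_a$. Hence $\hat h=(I+o_P(1))h$, where the matrix depends on $X$ only.

### A.4. Proof of Theorem 1

**Step 1: means.** Let $\mathbf a\in\mathcal S^j$ with $1\le j\le d$. The mean $\mathbb E_th_{\mathbf a}$ is affine in $t$, with slope
$$\mathbb E\operatorname{tr}(F_{\mathbf a}\Delta)=N^{-j/2}p^{-(j+1)/2}\sum_{i_1,\dots,i_j}\mathbb E\Big[x_{i_j}^{\mathsf T}\Delta x_{i_1}\prod_{s<j}\big(x_{i_s}^{\mathsf T}x_{i_{s+1}}-\mathbb E\,x_{i_s}^{\mathsf T}x_{i_{s+1}}\big)\Big],$$
where $i_s$ runs over class $a_s$. Apply Wick's formula. A pairing of the $2j$ vectors leaves $\iota$ free indices and arranges the $j$ bilinear factors in $\chi+1$ cycles, each of which gives a trace.

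The cycle through $\Delta$ has $r\ge1$ factors and gives $\operatorname{tr}(\Delta C_{\mathbf b})$ for some $\mathbf b\in\mathcal S^r$. Because of the centering, each other cycle has at least two factors, so $2\chi\le j-r$. Consider the bipartite graph on free indices and cycles with one edge for each Wick pair. It is connected and has $j$ edges, so $\iota+\chi\le j$. The pairing therefore contributes
$$O\big(c^{j/2-\chi}\,|\operatorname{tr}(\Delta C_{\mathbf b})|/\sqrt p\big),$$
which is $O(\sqrt c)$ if $r<d$.

If $r=j=d$, then $\chi=0$. Only the pairing that matches the two copies of each $x_{i_s}$ has $\iota=d$, and the others contribute $O(\sqrt{pc^d}/N)$. Thus
$$\mathbb E\operatorname{tr}(F_{\mathbf a}\Delta)=\mathbf 1_{j=d}\sqrt{pc^d}\,\big(\pi_{\mathbf a}\langle\Delta C_{\mathbf a}\rangle_\infty+o(1)\big)+O(\sqrt c).\tag{12}$$

This already proves (ii). There $pc^d\to\infty$, so by (12) and (F1), applied to $X$, the two class means of $h$ are at a diverging distance while the fluctuations are $O_P(1)$. By (F2), the same holds for $\hat h$. With $n_0=1$ the LS-SVM is the nearest-neighbor rule in feature space, so its error tends to zero.

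In Steps 2 to 4, let $0<\nu<\infty$. Then $c\to0$ and $pc^d\to\nu^d$, and (9) applies with $\delta=\kappa$.

**Step 2: covariances.** Let $u$ be an observed word of length $l\ge1$ in the source classes. In $N^{-1}\mathbb E\operatorname{tr}u$, a pairing with $\iota$ free indices and $\chi$ cycles contributes $O(c^{l/2-\chi}N^{\iota+\chi-l-1})$. As above, $2\chi\le l$ and $\iota+\chi\le l+1$. The surviving pairings have $\chi=l/2$ and $\iota=l/2+1$. They are the closed walks that traverse each edge of a tree twice, with weight $\pi_a$ per vertex and $\sigma_{ab}$ per edge.

These sums have the usual Fock space representation [18]. Take orthogonal vectors $e_{\mathbf a}$, indexed by nonempty source paths, with $\|e_{\mathbf a}\|^2=\pi_{\mathbf a}\prod_{s<j}\sigma_{a_sa_{s+1}}$. Let $\Pi_b$ project on the paths starting with $b$. Let $Y$ act as $\Lambda+\Lambda^*$, where $\Lambda e_{\mathbf a}=\sum_be_{b\mathbf a}$, so that $\Lambda^*e_{b\mathbf a}=\pi_b\sigma_{ba_1}e_{\mathbf a}$ and $\Lambda^*e_b=0$. With $\Omega=\sum_be_b$, the expansion of $(\Omega,u\Omega)$ is the same sum over trees.

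Now $M_{\mathbf a}\Omega$ equals $e_{\mathbf a}$ plus shorter paths. So there is a unique combination $\tilde M_{\mathbf a}=M_{\mathbf a}+(\text{shorter words})$ with $\tilde M_{\mathbf a}\Omega=e_{\mathbf a}$, and
$$N^{-1}\mathbb E\operatorname{tr}(\tilde M_{\mathbf a}^{\mathsf T}\tilde M_{\mathbf b})\to(e_{\mathbf a},e_{\mathbf b}).$$
It is characterized by orthogonality to shorter words in this limiting inner product. That inner product is invariant under transposition, and words with different end projections are orthogonal. Hence $\tilde M_{\mathbf a}=\Pi_{a_1}\tilde M_{\mathbf a}\Pi_{a_j}$ and $\tilde M_{\mathbf a}^{\mathsf T}=\tilde M_{\bar{\mathbf a}}$, where $\bar{\mathbf a}$ is the reversed path.

For $1\le|\mathbf a|\le d$, let $\zeta_{\mathbf a}$ be the feature built from $\tilde M_{\mathbf a}$, minus its mean at $t=0$. Then $\zeta_{\mathbf a}=\zeta_{\bar{\mathbf a}}$, and we keep one path from each pair $\{\mathbf a,\bar{\mathbf a}\}$.

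On the source indices, $G_{\Sigma_t}=\sum_a\sigma_{Ta}\Pi_a+o(1)$ in every $L^q$. By (11), the covariance of $\xi_0$ and $\zeta_{\mathbf a}$ is $O(\sqrt c)$. The linear forms $\xi_i$, $i\in\mathcal T$, are uncorrelated with the quadratic ones, and their conditional covariances $x_i^{\mathsf T}\Sigma_tx_{i'}/p$ converge. By (F1), (11) and (12), the statistics converge with all moments to independent variables
$$\xi_0\sim\mathcal N\big(t\mu,2\langle\Sigma_t^2\rangle_\infty\big),\quad\xi_i\sim\mathcal N\big(0,\langle\Sigma_tC_{a(i)}\rangle_\infty\big),\quad\zeta_{\mathbf a}\sim\mathcal N\big(tm_{\mathbf a},(1+\mathbf 1_{\mathbf a=\bar{\mathbf a}})\pi_{\mathbf a}\sigma_{\mathbf a}\big),\tag{13}$$
where $m_{\mathbf a}=\mathbf 1_{|\mathbf a|=d}\,\nu^{d/2}\pi_{\mathbf a}\langle\Delta C_{\mathbf a}\rangle_\infty$. The $\zeta_{\mathbf a}$ form a Gaussian shift of squared Mahalanobis length $\nu^dJ_d$. The Bayes error between $t=0$ and $t=1$ in (13) is therefore $\mathcal P(\nu^dJ_d)$.

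**Step 3: the score is close to a finite span.** Let $\Psi$ be the list consisting of $1$, $\xi_0$, the $\xi_i^2$ for $i\in\{0\}\cup\mathcal T$, and the $\zeta_{\mathbf a}$. We show that $s_t$ is within $o(1)$ of the span of $\Psi$ in $L^2$.

Take $L=d$ in (9), so that the right side is $O(\sqrt c)$. If $|u|\le2$, then $u_{00}$ lies in the span exactly.

If $3\le|u|\le d+1$, cut $u$ at each projection on the test point or on a target class. This writes $u_{00}$ as a sum of boundedly many products of entries $Y_{ii'}$ and $(YM_{\mathbf a}Y)_{ii'}$, with $i,i'\in\{0\}\cup\mathcal T$ and $\mathbf a$ a source path of length at most $d$. Each entry has mean $O(1)$ and fluctuation $O(N^{-1/2})$ in every $L^q$. Its mean is zero if $i\ne i'$, as one sees by changing the sign of column $i$.

A product that visits $\mathcal T$ has at least two off-diagonal factors, so it is $O(1/N)$. Any other product can be expanded around the means of its factors. By (10), it is then an affine function of the $h_{\mathbf a}$, up to $O(1/N)$. In (9), these remainders contribute
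$$O\big(\sqrt{Np}\;c^{(|u|-1)/2}/N\big)=O\big(c^{(|u|-2)/2}\big)=o(1).$$

**Step 4: identification.** Let $\tilde s_t$ be the score of the Gaussian family (13), evaluated at the actual statistics. It is a combination of $\Psi$ with coefficients that do not depend on $p$.

For $\psi\in\Psi$, $\mathbb E_t\psi$ is a polynomial of degree at most two in $t$. It converges to the corresponding expectation in (13), so its derivative converges too. By (8) and its analogue for (13), $\mathbb E_t[(s_t-\tilde s_t)\psi]\to0$. The limiting Gram matrix of $\Psi$ is invertible, because the variables in (13) are independent and nondegenerate. Hence the projection of $s_t-\tilde s_t$ on the span of $\Psi$ tends to zero. With Step 3, this gives $\|s_t-\tilde s_t\|_2\to0$, uniformly in $t$.

In Lemma 2, $\ell_t$ is now the log-likelihood ratio of (13), and $\min_t\ell_t$ is tight under $\mathbb P_0$ and $\mathbb P_1$. Letting $p\to\infty$ and then $\tau\to\infty$ shows that the rule has error $P_e^*+o(1)$. The polynomial $\ell_1$ either vanishes identically or has a continuous limit law. In both cases the error of the rule tends to $\mathcal P(\nu^dJ_d)$.

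**Step 5: $\nu=0$, or no sources.** Adding source samples cannot increase $P_e^*$. So $\liminf P_e^*\ge\mathcal P(\nu'^dJ_d)$ for every $\nu'>0$, and hence $\liminf P_e^*\ge\mathcal P(0)$. The limiting likelihood ratio rule based on $\xi_0$ and $(\xi_i)_{i\in\mathcal T}$ attains this value. ∎

### A.5. Proof of Theorem 2

Condition on the training data, and fix $t\in\{0,1\}$. All estimates below hold on events of probability tending to one. Let $q$ bound the degree of $f$, and put $y=(\xi_1,\dots,\xi_n)$. Since $\|x-x_i\|^2$ is affine in $(\xi_0,\xi_i)$, we can write
$$g=\sum_{r\le q}\xi_0^r\,\phi_r(y),$$
where each $\phi_r$ is a sum of univariate polynomials of degree at most $q$ in the coordinates of $y$. We may assume that this polynomial in $(\xi_0,y)$ is not zero.

The vector $y$ has law $\mathcal N(0,V_t)$, where $V_t=(x_i^{\mathsf T}\Sigma_tx_{i'}/p)_{i,i'}$. Let $V_t'$ be the diagonal part of $V_t$. By Lemma 1 and $n=o(p)$, $\|V_t-V_t'\|=o(1)$, and both spectra are bounded above and below. Hence $\|V_t^{1/2}-V_t'^{1/2}\|=o(1)$.

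**Decoupling $y$.** Put $y'=V_t'^{1/2}V_t^{-1/2}y$. Its coordinates are independent and have the same marginal laws as those of $y$. Also $\max_i\|y_i-y_i'\|_4=o(1)$. For $\phi=\phi_r$, the variables $\phi(y)$ and $\phi(y')$ have equal means. Let $|\phi|$ be the Euclidean norm of the non-constant coefficients of $\phi$. Each partial derivative of $\phi$ depends on one coordinate only, so the Gaussian Poincaré inequality gives
$$\|\phi(y)-\phi(y')\|_2^2\le\mathbb E\big\|V_t^{1/2}\nabla\phi(y)-V_t'^{1/2}\nabla\phi(y')\big\|^2=o(|\phi|^2).$$
By independence, $|\phi|^2=O(\operatorname{Var}\phi(y'))$.

**Decoupling $\xi_0$.** Write $x=\Sigma_t^{1/2}\omega$, and let $P$ project on the orthogonal complement of the vectors $\Sigma_t^{1/2}x_i$. Replacing $\Sigma_t$ by $P\Sigma_tP$ in the centered form $p^{-1/2}(\omega^{\mathsf T}\Sigma_t\omega-\operatorname{tr}\Sigma_t)$ is a bounded perturbation of rank at most $2n$. It changes the form by $O(\sqrt c)$ in every $L^r$. The new form is independent of $y$ and converges with all moments to a Gaussian. Quantile coupling gives $\xi_0'\sim\mathcal N(t\mu,2\sigma_{T_tT_t})$, independent of $y$, with $\|\xi_0-\xi_0'\|_r\to0$ for all $r$.

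**Conclusion.** Let $g'=\sum_r\xi_0'^{\,r}\phi_r(y')$. Independence gives $\max_r\|\phi_r(y')\|_2=O(\|g'\|_2)$, and therefore $\|g-g'\|_1=o(\|g'\|_2)$. The Carbery–Wright inequality [19] states that a nonzero polynomial of degree at most $q$ in Gaussian variables satisfies $\mathbb P(|g'|\le s\|g'\|_2)\le K_qs^{1/q}$, in any dimension. So $g$ and $g'$ have the same sign with probability $1-o(1)$.

For a source index $i$, the variances of $y_i'$ under the two hypotheses differ by $x_i^{\mathsf T}\Delta x_i/p$. By Assumption 2, this difference has mean square $O(1/p)$ over the training data. The Kullback–Leibler divergence between the two laws of all source coordinates is thus $O_P(n/p)$, which tends to zero. The remaining variables, $\xi_0'$ and $(y_i')_{i\in\mathcal T}$, are independent of those coordinates and converge in total variation to their counterparts in (3). Every rule based on $(\xi_0',y')$, including the sign of $g'$, therefore has error at least $\mathcal P(0)-o(1)$. ∎

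### A.6. Proof of Theorem 3

For a fixed polynomial $F$ as in (5), put $q_F=p^{-1/2}(x^{\mathsf T}Fx-\mathbb E_0\,x^{\mathsf T}Fx)$. The matrix $\sqrt p\,F_{\mathbf a}$ equals $c^{-j/2}S_{a_1}\cdots S_{a_j}$ plus a polynomial of lower degree, and all coefficients converge. So the features of depth $L$ and the $q_F$ of degree at most $L$ span the same space modulo constants, with convergent changes of coefficients.

By (F1), $q_F$ converges with all moments to $\mathcal N(t\,\mathsf b(F),\mathsf v(F))$. By (8),
$$\|s_t-(q_F-\mathbb E_tq_F)\|_2^2=\|s_t\|_2^2-2\mathsf b(F)+\mathsf v(F)+o(1).\tag{14}$$

**The information is at most $J$.** Choose $\varepsilon$ so that (9) holds with $K\eta\le1/2$. Since $\|\Delta\|\le\kappa/\sqrt p$, the right side of (9) is at most $K2^{-L}+o(1)$. Cut each word $u$ at the projections on the test point. Then $u_{00}$ is a product of the entries in (10). Expanding around their means leaves a remainder $O(1/N)$, which contributes $O(N^{-1/2})$ to (9).

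Hence $s_t$ is within $K2^{-L}+o(1)$ of a combination of the centered $h_{\mathbf a}$, $|\mathbf a|\le L$, with bounded deterministic coefficients. Every subsequence has a further subsequence along which these coefficients converge, and the limits define a fixed $F$. Since $2\mathsf b(F)-\mathsf v(F)\le J$, (14) gives $\limsup\|s_t\|_2^2\le J+K4^{-L}$. As $L$ is arbitrary, $\limsup\|s_t\|_2^2\le J$, uniformly in $t$.

**The optimal error.** If $J=0$, Lemma 2 with $\tilde s_t=0$ gives $P_e^*\to1/2$. Every invariant rule has error in $[P_e^*,1-P_e^*]$, so the whole theorem follows in this case.

If $J>0$, choose and rescale $F$ so that $\mathsf b(F)=\mathsf v(F)=J'$, with $J'$ close to $J$. Put $\tilde s_t=q_F-tJ'$. By (14), $\limsup\|s_t-\tilde s_t\|_2^2\le J-J'$. Here $\ell_t=tq_F-t^2J'/2$, and the rule $\ell_1>0$ has limiting error $Q(\sqrt{J'}/2)$. Lemma 2 and Markov's inequality give
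$$\limsup P_e^*\le Q(\sqrt{J'}/2)\le\liminf P_e^*+e^\tau\sqrt{J-J'}+K/\tau .$$
Let $J'\to J$, and then $\tau\to\infty$.

**The path LS-SVM.** Its weight vector is a positive multiple of $(\hat V+I/\gamma)^{-1}\hat m$, where $\hat m$ is the difference of the two empirical feature means and $\hat V$ is the pooled within-class covariance. Its threshold is at the midpoint of the two means.

Given $X$, the samples set aside are independent copies of $x$ under $t=0$ or $t=1$. Removing them does not change the $c_a$. By (F1), (F2) and Chebyshev's inequality, each empirical class mean is within $o_P(1)$ of its conditional expectation, and $\hat m,\hat V$ converge in probability to deterministic $m,V$.

Since $J<\infty$, $m$ lies in the range of $V$. The number $J^{(L)}=m^{\mathsf T}V^\dagger m$ is the supremum in (5) over degrees at most $L$, and it is positive for large $L$. The error then converges to
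$$Q\Big(\frac{w^{\mathsf T}m}{2\sqrt{w^{\mathsf T}Vw}}\Big),\qquad w=(V+I/\gamma)^{-1}m .$$
This tends to $Q(\sqrt{J^{(L)}}/2)$ as $\gamma\to\infty$, and $J^{(L)}\uparrow J$. ∎

### A.7. Proof of Proposition 1

The group $\mathrm{GL}_3(\mathbb Z)$ is generated by four involutions: two transpositions, $\operatorname{diag}(-1,1,1)$, and $\left(\begin{smallmatrix}-1&1\\0&1\end{smallmatrix}\right)\oplus1$. For a prime $q$, it acts doubly transitively on the $p=q^2+q+1$ points of the projective plane over $\mathbb F_q$. Let $P_1,\dots,P_4$ be the corresponding symmetric permutation matrices. The matrices that commute with all of them are the combinations of $I$ and $\mathbf 1\mathbf 1^{\mathsf T}$.

The group has Kazhdan's property (T) [20]: in every unitary representation, the distance from a vector to the invariant vectors is at most an absolute constant times its largest displacement by a generator. For the action by conjugation, this gives
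$$\|V-\bar V\|_F^2\le K_0\sum_a\|P_aV-VP_a\|_F^2,\tag{15}$$
where $\bar V$ is the average of the conjugates of $V$. Here and below, $K_0$ denotes an absolute constant.

**First sequence.** Take source covariances $C_a=I+P_a/2$ with $n_a=c_1p$, for a large integer $c_1$. Take targets $I\mp\bar\Delta/(2\sqrt p)$, where $\bar\Delta$ is a diagonal sign matrix.

If the signs are independent and uniform, the normalized trace of a product of the $P_a$ and an odd number of factors $\bar\Delta$ is an average of $p$ bounded centered terms. Each term is independent of all but boundedly many others, so the variance is $O(1/p)$. By the Borel–Cantelli lemma, we can fix signs for which all these traces tend to zero. We then pass to a subsequence along which all other normalized traces converge.

Let the data be rotated by an unknown $U$, and let $\hat C_a$ be the sample covariances. Choose an orthogonal $\hat U$ minimizing $\sum_a\|\hat C_a-\hat UC_a\hat U^{\mathsf T}\|_F^2$, and put $V=U^{\mathsf T}\hat U$. We have $\mathbb E\|\hat C_a-UC_aU^{\mathsf T}\|_F^2\le K_0p/c_1$. Minimality, the triangle inequality and (15) then give $\mathbb E\|V-\bar V\|_F^2\le K_0p/c_1$.

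Since $\|\bar V\|\le1$, $\bar V$ is a multiple of $I$ plus a matrix of rank at most one and norm at most $2$. Hence $r=\langle V\bar\Delta V^{\mathsf T}\bar\Delta\rangle$ satisfies
$$\mathbb E(1-r)=\frac1{2p}\mathbb E\|V\bar\Delta-\bar\Delta V\|_F^2\le\frac{K_0}{c_1}+o(1).$$
Given the training data, $x^{\mathsf T}\hat U\bar\Delta\hat U^{\mathsf T}x-\operatorname{tr}\bar\Delta$ has mean $\mp r\sqrt p/2$ and variance $2p(1+o(1))$, and it is asymptotically Gaussian. Its sign has error $\mathbb E\,Q(r/\sqrt8)+o(1)$, uniformly in $U$. Since $Q(1/\sqrt8)<0.362$, we obtain $\limsup P_e^*\le0.37$ for $c_1$ large.

**Second sequence.** In dimension $2p$, take the sources $C_a\oplus C_a$ and the contrast $\bar\Delta\oplus(-\bar\Delta)$, with targets formed in the same way and the same sample ratios. Normalized traces with an even number of contrast factors are unchanged, and those with an odd number vanish. All limits therefore agree with those of the first sequence. Exchanging the two blocks is an orthogonal map that fixes the sources and exchanges the targets. As there are no target training samples, $\bar\varrho_0=\bar\varrho_1$, and $P_e^*=1/2$. ∎
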